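# The Limits of Markov Subsampling: A Threshold at Right Spectral Gap One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov subsampling fits least squares to $m$ rows visited by a Markov chain on $n$ observations. Its guarantees assume a right spectral gap $1-\lambda$ and give a squared error of order $1/m$. We ask how much any other chain with this gap could gain. We consider a regular continuous linear model of fixed dimension $d$, a subsample size $m=n^a$ with $0<a<1$, and squared error truncated at one. The chains are stationary and may depend on all the data, but put mass at most $n^{-1+o(1)}$ on each row. We prove that the minimax risk is polynomially smaller than $1/m$ if and only if $\lambda\ge1/2$. In that case, with $\tau=\pi/\arccos\lambda$, it lies up to factors $n^{o(1)}$ between the values of $n^{-1}+m^{-2}+m^{-1}n^{-2b/d}$ at $b=\lfloor\tau\rfloor$ and at $b=\lceil\tau\rceil-2$. Reversible chains and chains with an absolute gap admit no polynomial gain. For standard Gaussian data with $d\ge\log n$, $d^2\log^6n\le m\le n$ and row masses $O(1/n)$, no chain with a fixed gap improves on $d/m$ by more than a constant factor. The upper bounds are existence results and use the full data.

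## Introduction

Subsampling replaces a large regression problem by a small one. Most schemes draw rows independently, with probabilities based on leverage scores (Ma, Mahoney, and Yu 2015), gradients (Zhu 2016) or influence functions (Ting and Brochu 2018). Gong, Xi, and Xu (2020) instead draw rows along a Markov chain driven by gradients; see also Gong et al. (2021). For their gradient-based Markov subsampling (GMS), they state an error bound of order $\sqrt{d\log d/m}$ under a right spectral gap, and they call it optimal by comparison with independent samples.

That comparison does not settle the matter, because a chain that sees the data can visit rows whose gradients cancel. Without a mixing requirement, cancellation is the basis of herding (Chen, Welling, and Smola 2010) and gradient balancing (Lu, Guo, and De Sa 2022), and unrestricted data selection is known to be powerful (Hanneke et al. 2025). However, cancellation needs memory, and a spectral gap limits memory. Work on Markov chain Monte Carlo optimizes worst-case variance (Frigessi, Hwang, and Younes 1992), compares reversible with non-reversible chains (Neal 2004; Huang and Mao 2020), and bounds variance from above by a singular-value gap (Chatterjee 2023; Xu 2026). We know of no earlier lower bound for chains with a prescribed right gap that are tailored to the vectors being averaged.

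In this paper we prove such a bound and nearly match it. Fix the dimension, and require the stationary law to be spread over $n^{1-o(1)}$ rows. Then the rate $1/m$ for the squared error is optimal up to $n^{o(1)}$ if the gap exceeds $1/2$, and is polynomially suboptimal otherwise. For a gap $\gamma\le1/2$, the leading term can be multiplied by $n^{-2b/d}$ with $b=\pi/\sqrt{2\gamma}+O(1)$, and by nothing smaller, until it reaches $n^{-1}+m^{-2}$. We determine $b$ to within one, except at isolated values of $\gamma$, where the uncertainty is two.

The lower bound has two steps. First, a chain with a gap and a small variance forces many gradients to lie close to the difference set of a smaller set of points. Second, random vectors admit no such representation.

Several ideas are borrowed. Lemma 3 is a version for Markov operators of a numerical radius inequality of Gau, Wang, and Wu (2015). Lemma 4 combines a trace argument from small-set expansion (Arora, Barak, and Steurer 2010) with the subadditivity of defect indices (Gau and Wu 2010). The counting arguments are in the spirit of Erdős and Newman (1977) and Karmarkar et al. (1986). We do not rely on the GMS upper bound.

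Section 2 formulates the problem. Section 3 constructs the chains used for the upper bounds. Section 4 states and proves the results, and Section 5 concludes.

## Notations and Preliminaries

We observe $y_i=\mathbf x_i^\top\boldsymbol\beta^*+\varepsilon_i$ for $i\le n$, with $\mathbf x_i\in\mathbb R^d$. Write $\mathbf g_i=\mathbf x_i\varepsilon_i$, which is proportional to the loss gradient at $\boldsymbol\beta^*$. Euclidean and operator norms are denoted by $\|\cdot\|$.

**Assumption 1** *The pairs $(\mathbf x_i,\varepsilon_i)$ are i.i.d. from a law that does not depend on $\boldsymbol\beta^*$. The variables $\mathbf x_i$ and $\varepsilon_i$ are independent and have sub-Gaussian tails, and $\mathbb E\varepsilon_i=0$. Their densities are bounded by $M^d$ and $M$ respectively, where $M\ge1$. The density of $\mathbf x_i$ is bounded below near the origin, and that of $\varepsilon_i$ has finite Fisher information for location.*

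A *chain* is a stochastic matrix $P$ on the rows together with an invariant law $\mu$. Rows of zero mass are ignored. We use $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for $L^2(\mu)$, and $P^*$ for the adjoint.

**Definition 1** *For $0\le\lambda<1$ and $K\ge1$, the class $\mathcal C(\lambda,K)$ consists of the chains with $\max_i\mu_i\le K/n$ and right spectral gap at least $1-\lambda$, that is,*
$$\langle f,Pf\rangle_\mu\le\lambda\|f\|_\mu^2+(1-\lambda)\mu(f)^2\quad\text{for all } f. \tag{1}$$
*A chain has absolute gap at least $1-\lambda$ if $\|Pf\|_\mu\le\lambda\|f\|_\mu$ whenever $\mu(f)=0$.*

The cap $K$ prevents the chain from confining itself to a few chosen rows. Let $I_1,I_2,\dots$ be the stationary path, and let $\mathbb E_P$ denote expectation over the path given the data. Let $\hat{\boldsymbol\beta}$ be the minimum-norm least squares solution on rows $I_1,\dots,I_m$, counted with multiplicity.

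**Definition 2** *The loss of a chain is $\mathcal L(P;\boldsymbol\beta^*)=\mathbb E_P[1\wedge\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2]$. The minimax risk is*
$$\mathcal R(\lambda,K)=\inf\ \sup_{\boldsymbol\beta^*}\ \mathbb E\,\mathcal L(P;\boldsymbol\beta^*),$$
*where the infimum is over all rules that choose a chain in $\mathcal C(\lambda,K)$ from the full data.*

Put $S_m=\sum_{t\le m}\mathbf g_{I_t}$, $\mathbf z_i=(\mathbf x_i,\varepsilon_i)$, and
$$\hat\Sigma=\frac1m\sum_{t\le m}\mathbf x_{I_t}\mathbf x_{I_t}^\top,\qquad \hat\Gamma=\frac1m\sum_{t\le m}\mathbf z_{I_t}\mathbf z_{I_t}^\top .$$
The normal equations read $\hat\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)=S_m/m$. Both $\hat\Sigma$ and $S_m/m$ are blocks of $\hat\Gamma$, so
$$1\wedge\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge\frac{\|S_m\|}{m\|\hat\Gamma\|}. \tag{2}$$

By (1), the equation $\mathbf h-P\mathbf h=\mathbf g-\mu(\mathbf g)$ has a mean-zero solution with $\|\mathbf h\|_\mu\le\|\mathbf g\|_\mu/(1-\lambda)$. The central quantity in our analysis is
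$$\Delta=\mathbb E_P\|\mathbf g_{I_1}-\mathbf h_{I_1}+\mathbf h_{I_2}\|^2=\|\mu(\mathbf g)\|^2+\|\mathbf h\|_\mu^2-\|P\mathbf h\|_\mu^2 .$$
It is the squared bias of the gradient average plus its asymptotic variance.

We also use the following fact. The maximum of $\sum_{t<j}s_ts_{t+1}$ over unit vectors $(s_1,\dots,s_j)$ is $\cos\frac{\pi}{j+1}$, and it is attained at a positive vector. The constants $c,C>0$ may change from line to line.

## Gradient-Balanced Markov Subsampling

The chains behind our upper bounds run through tuples of $k+1$ rows whose gradients nearly cancel. We construct them from the $\mathbf g_i$, and remove the dependence on $\boldsymbol\beta^*$ in the proof of Theorem 1. Fix $d$, $k\ge1$ and $\xi\in(0,1/6]$, and put
$$N=\lfloor n/\log^3n\rfloor,\quad D=\lceil\log^2n\rceil,\quad \eta=2^{-d-1}\xi^2,\quad \nu=\eta(k+1)^{-d-1}.$$
The construction has three steps.

- **Lists.** By Assumption 1, the density of $\mathbf g_i$ is bounded below on some cube $[-(k+1)u,(k+1)u]^d$. Rejection sampling on the two halves of the data yields two independent supplies of $cn$ rows, except with probability $e^{-cn}$. *Wide* rows have i.i.d. gradients uniform on this cube. *Narrow* rows have i.i.d. gradients uniform on $[-u,u]^d$. We cut the supplies into disjoint lists of $N$ rows, and use $O(ND)=o(n)$ rows in all.

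- **Matching.** Define $\epsilon\asymp N^{-k/d}$ by
$$p:=\Big(\frac{\epsilon}{2(k+1)u}\Big)^d=\nu N^{-k}.$$
A *round* consists of a sign vector $\sigma\in\{\pm1\}^d$ and lists $L_0,\dots,L_k$, of which $L_1$ is wide and the others are narrow. A tuple $e\in L_0\times\dots\times L_k$ is *feasible* if $\sum_t\mathbf g_{e_t}\in\prod_j\sigma_j[0,\epsilon]$. We keep a feasible tuple if it shares no row with another feasible tuple of its round. We run $D$ rounds for each $\sigma$. If $k=1$, all lists are fresh in each round. If $k\ge2$, the middle lists are fresh, while all rounds share $L_0$ and $L_k$. These two lists are chosen and pruned as in the proof of Lemma 8.

- **Markov subsampling.** Let $\mathbf b_\sigma$ be the total gradient of the kept tuples of sign $\sigma$. It lies in the closed orthant $\sigma$. No linear functional is positive on all the $\mathbf b_\sigma$, so some convex weights satisfy $\sum_\sigma\alpha_\sigma\mathbf b_\sigma=0$. Let $\omega$ be the law on kept tuples that gives a tuple of sign $\sigma$ mass proportional to $\alpha_\sigma$. We concatenate independent draws from $\omega$.

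**Remark 1** *The resulting sequence of rows is a Markov chain. Each row occupies only one position in the tuples, a middle row belongs to only one tuple, and a last row is followed by a fresh draw. Its stationary law $\mu$ picks $e\sim\omega$ and then a uniform position in $e$.*

## Theoretical Assessment

The main results are Theorems 1 and 2. We begin with the lemmas they need. The first one collects standard inequalities.

**Lemma 1** *(a) (Fan, Jiang, and Sun 2018, Theorem 2.2) If (1) holds and $|f|\le B$, then*
$$\mathbb P_P\Big(\Big|\frac1m\sum_{t\le m}f(I_t)-\mu(f)\Big|>s\Big)\le2\exp\Big(-\frac{1-\lambda}{1+\lambda}\cdot\frac{ms^2}{2B^2}\Big).$$
*(b) (Tropp 2012, Theorem 1.6) The average of $D$ independent $N\times N$ matrices of norm at most one is within $s\le1$ of its mean in operator norm, except with probability $2Ne^{-Ds^2/4}$.*

*(c) (Vapnik and Chervonenkis 1971) Over a fixed class of sets of finite VC dimension, the empirical frequencies of $n$ i.i.d. points are uniformly within $n^{-1/4}$ of their probabilities, except with probability $n^Ce^{-c\sqrt n}$.*

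**Lemma 2** *Every chain satisfying (1) has*
$$\mathbb E_P\|S_m\|^2\ge\frac{m\Delta}{2}-\frac{4\|\mathbf g\|_\mu^2}{(1-\lambda)^2}.$$
*If it is also reversible, or has absolute gap at least $1-\lambda$, then $\Delta\ge\frac{1-\lambda}{8}\mathbb E_P\|S_2\|^2$.*

PROOF. We use the decomposition of Gordin (1969). The vectors $\mathbf g_{I_t}-\mathbf h_{I_t}+\mathbf h_{I_{t+1}}$ equal $\mu(\mathbf g)$ plus martingale differences. Their sum over $t\le m$ therefore has second moment at least $m\Delta$. It differs from $S_m$ by $\mathbf h_{I_{m+1}}-\mathbf h_{I_1}$, which gives the first claim.

Let $\mathbf g_0=\mathbf g-\mu(\mathbf g)$. With an absolute gap,
$$\|\mathbf h\|_\mu^2-\|P\mathbf h\|_\mu^2\ge\tfrac{1-\lambda}{1+\lambda}(\|\mathbf h\|_\mu+\|P\mathbf h\|_\mu)^2\ge\tfrac{1-\lambda}{2}\|\mathbf g_0\|_\mu^2 ,$$
and we conclude from $\mathbb E_P\|S_2\|^2\le4\|\mathbf g\|_\mu^2$. For a reversible chain, the spectral theorem gives
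$$\|\mathbf h\|_\mu^2-\|P\mathbf h\|_\mu^2=\langle\mathbf g_0,(I+P)(I-P)^{-1}\mathbf g_0\rangle_\mu\ge\tfrac12\langle\mathbf g_0,(I+P)\mathbf g_0\rangle_\mu .$$
Hence $\Delta\ge\frac12\langle\mathbf g,(I+P)\mathbf g\rangle_\mu=\frac14\mathbb E_P\|S_2\|^2$. ■

In Lemmas 3–7 we fix $k\ge1$ and $0<\lambda<\cos\frac{\pi}{k+2}$, and we write $\rho=\lambda/\cos\frac{\pi}{k+2}<1$. The next lemma shows that $P^k$ contracts every function supported on a set of small mass.

**Lemma 3** *If (1) holds, then every $f$ satisfies*
$$\|P^kf\|_\mu^2\le\rho\|f\|_\mu^2+2(k+1)\mu(|f|)^2 .$$

PROOF. We may assume $f\ge0$. Choose positive $s_0,\dots,s_k$ with $\sum s_t^2=1$ and $\sum_{t<k}s_ts_{t+1}=\cos\frac\pi{k+2}$. Put
$$v=\Big(\sum_{t=0}^ks_t^2(P^tf)^2\Big)^{1/2}.$$
Then $\|v\|_\mu\le\|f\|_\mu$ and $\mu(v)\le\sqrt{k+1}\,\mu(f)$. Jensen's inequality gives $Pv\ge(\sum_ts_t^2(P^{t+1}f)^2)^{1/2}$. By Cauchy–Schwarz, pointwise,
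$$v\cdot Pv\ge\sum_{t<k}s_ts_{t+1}(P^{t+1}f)^2 .$$
Integrating, and using that $P$ is a contraction, we get $\langle v,Pv\rangle_\mu\ge\cos\frac{\pi}{k+2}\,\|P^kf\|_\mu^2$. Now apply (1) to $v$ and use $\cos\frac\pi{k+2}\ge\frac12$. ■

**Lemma 4** *Suppose that (1) holds. Let $0\le Q\le P$ entrywise, with $Q$ supported on $U\times U$ and $|U|=N$. Put $s=\rho^{1/(8k)}$. If $\|Qf\|_\mu\ge s\|f\|_\mu$ on a space $W$ of functions on $U$, then*
$$\dim W\le(1-1/k)N+C\sqrt N,$$
*where $C$ depends only on $\lambda$ and $k$.*

PROOF. Let $T=(Q^k)^*Q^k$. Both $Q$ and $Q^*$ are contractions of $L^1(\mu)$ and of $L^2(\mu)$, and $|Q^kf|\le P^k|f|$. Iterating Lemma 3 therefore gives
$$\|T^\ell f\|_\mu^2\le\rho^\ell\|f\|_\mu^2+A\,\mu(|f|)^2,\qquad A=\frac{2(k+1)}{1-\rho}.$$
Summing over the orthonormal basis $\mathbf 1_{\{i\}}/\sqrt{\mu_i}$, $i\in U$, yields $\operatorname{tr}T^{2\ell}\le N\rho^\ell+A$.

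The space $W'=\{f:Q^tf\in W\text{ for }0\le t<k\}$ has dimension at least $N-k(N-\dim W)$. On it, $\langle f,Tf\rangle_\mu\ge\rho^{1/4}\|f\|_\mu^2$. Thus $\rho^{\ell/2}\dim W'\le N\rho^\ell+A$. Taking $\ell=\lceil\log N/\log(1/\rho)\rceil$ gives $\dim W'\le(1+A)\sqrt{N/\rho}$, and the claim follows. ■

We now turn a small value of $\Delta$ into additive structure.

**Lemma 5** *Fix $\eta\in(0,1/2)$, and let $n$ be large and $K\le\sqrt n$. For every chain in $\mathcal C(\lambda,K)$ there are a set $U$ of $N\ge n/(2K)$ rows and a set $H\subset\mathbb R^d$ such that*
$$|H|\le(1-1/k+\eta)N,\qquad \max_{i\in U}\operatorname{dist}(\mathbf g_i,H-H)\le CK^C\sqrt\Delta .$$
*The constant $C$ and the threshold for $n$ depend only on $\lambda,k,\eta$.*

PROOF. Let $\alpha\in(0,1/2)$ be a small constant.

*Step 1: a nearly closed set of rows.* Put $N_t=|\{i:\mu_i\ge t\}|$ and choose $t>0$ to maximize $t^\alpha N_t$. Let $U=\{i:\mu_i\ge t\}$ and $N=N_t$. Then
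$$\mu(U^c)=\int_0^t(N_v-N)\,dv\le\frac{\alpha}{1-\alpha}\,tN .$$
Since $tN\le\mu(U)$, we get $\mu(U)\ge1/2$, and so $N\ge n/(2K)$. The rows with $\mu_i\ge1/(2n)$ also carry half the mass, so $t^\alpha n\ge(2n)^{-\alpha}n/(2K)$. It follows that $tN\ge\frac12(2K)^{-1-1/\alpha}$.

*Step 2: a graph with few components.* For each $i\in U$, create a vertex $i^-$ at position $\mathbf h_i$ and a vertex $i^+$ at position $\mathbf h_i-\mathbf g_i$. Join $i^+$ to $j^-$ if $P_{ij}>0$ and their positions are within $w=(\Delta/(\alpha tN))^{1/2}$. Let $Q$ retain the entries of $P$ on these edges.

By the definition of $\Delta$ and Markov's inequality, transitions between positions more than $w$ apart have stationary probability at most $\alpha tN$. Together with Step 1, this gives
$$\sum_{i\in U}\mu_i(1-Q\mathbf 1(i))\le3\alpha tN,\qquad\sum_{j\in U}\mu_j(1-Q^*\mathbf 1(j))\le3\alpha tN .$$
With $s$ as in Lemma 4, call $i^+$ *leaky* if $Q\mathbf 1(i)<s$, and call $j^-$ leaky if $Q^*\mathbf 1(j)<s$. Since $\mu_i\ge t$ on $U$, at most $6\alpha N/(1-s)$ vertices are leaky.

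Consider a component with no leaky vertex. Let $A$ and $B$ be the sets of rows indexing its plus and minus vertices. Both are nonempty, and
$$\langle\mathbf 1_A,Q\mathbf 1_B\rangle_\mu\ge s\max\{\mu(A),\mu(B)\}.$$
Hence $\|Q\mathbf 1_B\|_\mu\ge s\|\mathbf 1_B\|_\mu$. For different components the functions $\mathbf 1_B$ have disjoint supports, and so do their images under $Q$. By Lemma 4, the total number of components is therefore at most
$$(1-1/k)N+C\sqrt N+6\alpha N/(1-s).$$

*Step 3: the set $H$.* Let $\ell=\lceil1/\alpha\rceil$. In each component, choose a maximal set of centres at pairwise graph distance greater than $2\ell$. If a component has several centres, their $\ell$-balls are disjoint and each has more than $\ell$ vertices. So there are at most $2\alpha N$ more centres than components.

Let $H$ be the set of positions of the centres. Every vertex lies within Euclidean distance $2\ell w$ of $H$. Since $\mathbf g_i$ is the difference of the positions of $i^-$ and $i^+$, it lies within $4\ell w\le CK^C\sqrt\Delta$ of $H-H$. The bound on $|H|$ holds for small $\alpha$ and large $n$. ■

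**Lemma 6** *Suppose that Assumption 1 holds, and fix $\delta>0$. With probability tending to one, uniformly in $d$ and in $K\le\sqrt n$, every chain in $\mathcal C(\lambda,K)$ satisfies*
$$\Delta\ge cK^{-C}\,d\,n^{-2(k+1+\delta)/d}.$$
*The constants depend only on $\lambda,k,\delta,M$.*

PROOF. Choose $\eta$ so small that $r=(1/k-2\eta)/(1-\eta)$ satisfies $r\ge1/(k+\delta)$. Put $\kappa=\eta/(8MK)$. By the Chernoff bound, at most $\eta n/(2K)$ rows have $|\varepsilon_i|<\kappa$, except with probability $e^{-c\sqrt n}$. Removing these rows from the set in Lemma 5 leaves $N\ge n/(4K)$ rows, with $|H|\le(1-r)N$.

Condition on the noise. A *pattern* is a set of $N\ge n/(4K)$ rows with $|\varepsilon_i|\ge\kappa$, together with a partition of their $2N$ symbols $i^\pm$ into $V\le(1-r)N$ classes. It is *$w$-realized* if the classes can be placed in $\mathbb R^d$ so that each $\mathbf g_i$ is within $w$ of the position of $i^-$ minus the position of $i^+$. By Lemma 5, every chain produces a pattern that is $CK^C\sqrt\Delta$-realized.

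Put $R=N-V\ge rN$. A partition is determined by the first symbol of each class and the class of each remaining symbol. The number of patterns with given $N$ and $V$ is thus at most
$$\binom nN\binom{2N}{V}V^{2N-V}\le(16eK)^Nn^{N+R}\le\Lambda^R,\qquad\Lambda=(16eK)^{1/r}n^{1+1/r}.$$

Fix a pattern, and let $G$ be the $N\times d$ matrix of its gradients. Its signed incidence matrix has size $N\times V$, so it is annihilated by an $R\times N$ matrix $O$ with orthonormal rows. If the pattern is $w$-realized, then $\|OG\|_F\le\sqrt Nw$.

By the Cauchy–Binet formula, some $R\times R$ minor of $O$ has absolute value at least $2^{-N/2}$. Condition on the rows of $G$ not indexed by this minor. Then $OG$ has a density bounded by $2^{Nd/2}(M/\kappa)^{Rd}$. A ball of radius $\sqrt Nw$ in $\mathbb R^{Rd}$ has volume at most $(2\pi eNw^2/(Rd))^{Rd/2}$. So the pattern is $w$-realized with probability at most $(C_1Kw/\sqrt d)^{Rd}$, where $C_1$ depends only on $r,\eta,M$.

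Take $w=\sqrt d\,(2\Lambda)^{-1/d}/(C_1K)$. By the union bound, no pattern is $w$-realized, except with probability $n^22^{-rn/(4K)}$. Outside that event, $CK^C\sqrt\Delta>w$ for every chain. Since $1+1/r\le k+1+\delta$, this is the claim. ■

The next lemma gives the term $m^{-2}$ and the threshold at $1/2$.

**Lemma 7** *Suppose that Assumption 1 holds, $d$ is fixed and $K=n^{o(1)}$. With probability tending to one, every chain in $\mathcal C(\lambda,K)$ satisfies:*

*(a) $\mathbb E_P\|S_m\|^2\ge cK^{-4}$ for all $m\ge k$;*

*(b) $\Delta\ge cK^{-4}$ if $k=1$, that is, if $\lambda<1/2$.*

PROOF. Put $\eta=(1-\rho)/(4(k+1))$ and $s=\sqrt{(1+\rho)/2}$. By Lemma 3,
$$\|P^k\mathbf 1_B\|_\mu\le s\sqrt{\mu(B)}\quad\text{whenever }\mu(B)\le\eta. \tag{3}$$
Splitting according to whether $|\varepsilon_i|\le\sqrt v$ shows that $\mathbf g_i$ falls in a given cube of side $v\le M^{-2}$ with probability at most $3M\sqrt v$. By Lemma 1(c) and the cap on $\mu$, we may therefore fix $v=cK^{-2}$ so that, with probability tending to one,
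$$\mu\{i:\mathbf g_i\in J\}\le\eta^2/4\quad\text{for every axis-parallel cube $J$ of side }2v. \tag{4}$$
Consider a uniformly shifted grid with cells of side $v$. It separates two points at distance $x$ with probability at most $\sqrt d\,x/v$.

(a) For every shift, (3) and (4) show that $\mathbf g_{I_1}$ and $\mathbf g_{I_{m+1}}$ lie in the same cell with probability at most $s$. Averaging over the shift gives
$$\mathbb E_P\|\mathbf g_{I_1}-\mathbf g_{I_{m+1}}\|\ge(1-s)v/\sqrt d .$$
The vector $\mathbf g_{I_1}-\mathbf g_{I_{m+1}}$ is the difference of two sums that are each distributed as $S_m$. This proves (a).

(b) Choose a shift that separates $\mathbf h_{I_1}-\mathbf g_{I_1}$ from $\mathbf h_{I_2}$ with probability at most $\sqrt{d\Delta}/v$. For a cell $J$, let $A_J=\{i:\mathbf h_i-\mathbf g_i\in J\}$ and $B_J=\{i:\mathbf h_i\in J\}$. Call $J$ *light* if $\mu(B_J)\le\eta$, and *heavy* otherwise. We always have
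$$\langle\mathbf 1_{A_J},P\mathbf 1_{B_J}\rangle_\mu\le\tfrac12(\mu(A_J)+\mu(B_J)),$$
and for light cells (3) improves this by the factor $s$. Summing over the cells gives
$$\frac{1-s}{2}\sum_{J\text{ light}}\big(\mu(A_J)+\mu(B_J)\big)\le\frac{\sqrt{d\Delta}}{v}.$$
There are at most $1/\eta$ heavy cells. If $\mathbf h_i$ and $\mathbf h_i-\mathbf g_i$ both lie in heavy cells, then $\mathbf g_i$ lies in one of $\eta^{-2}$ cubes of side $2v$. By (4), such rows have mass at most $1/4$. The sum above is therefore at least $3/4$, which proves (b). ■

We now analyze the construction of Section 3, using its notation.

**Lemma 8** *Suppose that Assumption 1 holds, $d$ is fixed and $n$ is large. Put $\lambda=1/2$ if $k=1$, and $\lambda=\cos\frac{\pi}{k+1}+2\xi$ if $k\ge2$, with $\xi$ so small that $\lambda<1$. Except with probability $n^{-2}$, the construction gives a chain in $\mathcal C(\lambda,\log^4n)$ such that, for all $m$,*
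$$\mathbb E_P\|S_m\|^2\le C(1+mN^{-2k/d}).$$

PROOF. *Step 1: one round.* Given its narrow gradients, a tuple is feasible with probability exactly $p$. Two distinct tuples differ in some position, and the gradient there has density at most $(2u)^{-d}$. So both are feasible with probability at most $(k+1)^dp^2$. Each tuple meets at most $(k+1)N^k$ others. Hence a tuple is feasible but not kept with probability at most $\eta p$.

If $k=1$, the rounds are independent. Each keeps at most $N$ pairs, and at least $(1-\eta)\nu N$ in expectation. By Hoeffding's inequality, at least $\nu ND/2$ pairs of each sign are kept, except with probability $Ce^{-cD}$.

*Step 2: nearly independent ends for $k\ge2$.* For a round of sign $\sigma$, let $Y^\sigma_{ij}$ count the kept tuples with $e_0=i$ and $e_k=j$. This is a partial permutation matrix. Write
$$\mathbb E[Y^\sigma_{ij}\mid L_0,L_k]=\frac\nu N(1-Z^\sigma_{ij}).$$
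Step 1 gives $0\le Z^\sigma_{ij}\le1$ and $\mathbb EZ_{ij}^\sigma\le\eta$. By Markov's inequality, with probability at least $1/2$ the end lists satisfy
$$\sum_{\sigma,i,j}Z^\sigma_{ij}\le\xi^2N^2 .$$
We try $D$ independent pairs of end lists and use one with this property. In particular, $\|Z^\sigma\|\le\|Z^\sigma\|_F\le\xi N$.

Prune every $i$ with $\sum_{\sigma,j}Z^\sigma_{ij}>\xi N$ and every $j$ with $\sum_{\sigma,i}Z^\sigma_{ij}>\xi N$. This removes at most $\xi N$ rows from each end list. Discard the kept tuples that have a pruned end. On the remaining indices, the conditional mean of $Y^\sigma/\nu$ has row and column sums in $[1-2\xi,1]$, and it is within $\xi$ of $\mathbf 1\mathbf 1^\top/N$ in operator norm.

Given the end lists, the rounds are independent. Let $\bar Y^\sigma$ be the average over the $D$ rounds of sign $\sigma$. Apply Lemma 1(b) to these averages, and Hoeffding's inequality to their row and column sums. Except with probability $CNe^{-cD}$, every convex combination $W=\nu^{-1}\sum_\sigma\alpha_\sigma\bar Y^\sigma$ then has row and column sums in $[1-3\xi,1+\xi]$, and satisfies $\|W-\mathbf 1\mathbf 1^\top/N\|\le2\xi$.

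The law of $(e_0,e_k)$ under $\omega$ is proportional to $W$. Its maximal correlation $\zeta$ is the second singular value of $W$ after its rows and columns are divided by the square roots of their sums. That matrix is within $2\xi/(1-3\xi)$ of a matrix of rank one, so $\zeta\le4\xi$. For $k=1$ we use the trivial bound $\zeta\le1$.

In both cases the normalizing constant of $\omega$ is at least $cND$, and each row lies in at most $D$ tuples of each sign. Hence $\mu_i\le C/N\le n^{-1}\log^4n$.

*Step 3: the gap.* Let $\mu(f)=0$ and $e\sim\omega$. Write $f(e_t)=a_t+F_t$, where $a_t$ is constant and $F_t$ is centred in $L^2(\omega)$. Then $\sum_ta_t=0$, and
$$(k+1)\|f\|_\mu^2=\sum_t\big(a_t^2+\|F_t\|_\omega^2\big),$$
$$(k+1)\langle f,Pf\rangle_\mu=\sum_{t\bmod(k+1)}a_ta_{t+1}+\sum_{t<k}\langle F_t,F_{t+1}\rangle_\omega .$$
The cyclic sum is at most $\cos\frac{2\pi}{k+1}\sum a_t^2\le\cos\frac{\pi}{k+1}\sum a_t^2$.

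Split $F_t=F_t'+F_t''$, where $F_t'$ is the projection on the span of $F_0$. Then $F_0''=0$ and $\|F_k'\|_\omega\le\zeta\|F_k\|_\omega$. The second sum equals
$$\sum_{t=0}^{k-2}\langle F'_t,F'_{t+1}\rangle_\omega+\sum_{t=1}^{k-1}\langle F''_t,F''_{t+1}\rangle_\omega+\langle F'_{k-1},F'_k\rangle_\omega .$$
The first two terms each involve only $k$ consecutive vectors. The total is therefore at most $(\cos\frac{\pi}{k+1}+\zeta/2)\sum_t\|F_t\|_\omega^2$. This proves (1) with the stated $\lambda$.

*Step 4: the sum.* Condition on the position of $I_1$ in its tuple. The path then consists of at most $2k$ rows with bounded gradients and at most $m$ complete independent tuples. The total gradient of a tuple has norm at most $\sqrt d\,\epsilon$, and it has mean zero by the choice of the $\alpha_\sigma$. Hence $\mathbb E_P\|S_m\|^2\le C(1+m\epsilon^2)$. ■

**Theorem 1** *Suppose that Assumption 1 holds. Fix $d\ge1$, $a\in(0,1)$ and $\lambda\in[0,1)$. Let $m=\lceil n^a\rceil$ and $\log^4n\le K=n^{o(1)}$, and put*
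$$\tau=\frac{\pi}{\arccos\lambda},\qquad\psi(b)=\frac1n+\frac1{m^2}+\frac{n^{-2b/d}}{m}.$$

*(i) If $\lambda<1/2$, then $\mathcal R(\lambda,K)=m^{-1}n^{o(1)}$.*

*(ii) If $\lambda\ge1/2$, then*
$$n^{-o(1)}\,\psi(\lfloor\tau\rfloor)\le\mathcal R(\lambda,K)\le n^{o(1)}\,\psi(\lceil\tau\rceil-2).$$

*(iii) If the class is restricted to reversible chains, or to chains with absolute gap at least $1-\lambda$, then the minimax risk is $m^{-1}n^{o(1)}$ for every $\lambda$.*

PROOF. *Lower bounds.* Enlarging the class if necessary, we may assume $\lambda>0$. Take $k=\lfloor\tau\rfloor-1$, so that $k\ge1$ and $\lambda<\cos\frac\pi{k+2}$. With probability tending to one, the conclusions of Lemmas 6 and 7 hold, and all coordinates of all $\mathbf z_i$ are at most $\log n$ in absolute value. Then $\|\hat\Gamma\|$ and $\|\mathbf g\|_\mu$ are at most $n^{o(1)}$.

Lemma 2 gives $m\Delta\le2\mathbb E_P\|S_m\|^2+n^{o(1)}$, and Lemma 7(a) gives $\mathbb E_P\|S_m\|^2\ge n^{-o(1)}$. By (2), every chain in the class therefore satisfies
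$$\mathcal L(P;\boldsymbol\beta^*)\ge n^{-o(1)}\big(m^{-2}+\Delta/m\big).$$
It remains to bound $\Delta$ in the three cases.

- In case (i), Lemma 7(b) gives $\Delta\ge n^{-o(1)}$.
- In case (ii), Lemma 6 gives $\Delta\ge n^{-2\lfloor\tau\rfloor/d-o(1)}$, since $\delta$ is arbitrary.
- In case (iii), stationarity gives $\mathbb E_P\|S_{2k}\|^2\le k^2\mathbb E_P\|S_2\|^2$. Lemmas 2 and 7(a) then give $\Delta\ge n^{-o(1)}$.

The term $1/n$ is a lower bound for every estimator. Indeed, finite Fisher information implies that moving $\boldsymbol\beta^*$ by $cn^{-1/2}$ changes the law of one observation by $O(c^2/n)$ in squared Hellinger distance. Le Cam's two-point method then applies (Tsybakov 2009, Chapter 2).

*Upper bounds.* Put $w=1/(K\log^dn)$. For every unit vector $\mathbf v$,
$$\mathbb P(|\mathbf v^\top\mathbf x_i|\le w)\le\mathbb P(\|\mathbf x_i\|>\log n)+2wM^d(2\log n)^{d-1}=o(1/K).$$
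Apply Lemma 1(c) to slabs. Except with probability $n^{-2}$, every $\mu$ with $\max_i\mu_i\le K/n$ gives each such slab mass at most $1/2$, and all coordinates are at most $\log n$. On this event, $\sum_i\mu_i\mathbf x_i\mathbf x_i^\top\succeq(w^2/2)I$.

Lemma 1(a), applied to each entry, now shows that $\hat\Sigma\succeq(w^2/4)I$ except with path probability $n^{-2}$. Hence every chain in the class satisfies
$$\mathcal L(P;\boldsymbol\beta^*)\le n^{o(1)}m^{-2}\,\mathbb E_P\|S_m\|^2+n^{-2}. \tag{5}$$
Likewise, the full-data least squares estimator $\boldsymbol\beta_n$ satisfies $\mathbb E[1\wedge\|\boldsymbol\beta_n-\boldsymbol\beta^*\|^2]\le n^{-1+o(1)}$.

Uniform independent sampling is reversible, has absolute gap one, and has $\mathbb E\,\mathbb E_P\|S_m\|^2=O(m)$. With (5), this proves (i) and (iii).

For (ii), take $k=\lceil\tau\rceil-2$. Either $k=1$ and $\lambda=1/2$, or $k\ge2$ and $\lambda>\cos\frac\pi{k+1}$. Lemma 8 with a small $\xi$, together with (5), gives
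$$\mathbb E\min_{P\in\mathcal C(\lambda,K)}\mathcal L(P;\boldsymbol\beta^*)\le n^{o(1)}\psi(k),$$
uniformly in $\boldsymbol\beta^*$.

Finally, let $\hat P$ minimize $\mathcal L(P;\boldsymbol\beta_n)$ over the class. This rule uses only the data. A measurable minimizer exists, because the class is compact and the criterion is continuous in $(P,\mu)$. Since $1\wedge\|\cdot\|$ defines a metric,
$$\mathcal L(\hat P;\boldsymbol\beta^*)^{1/2}\le\min_P\mathcal L(P;\boldsymbol\beta^*)^{1/2}+2\big(1\wedge\|\boldsymbol\beta_n-\boldsymbol\beta^*\|\big).$$
Squaring and taking expectations completes the proof. ■

**Remark 2** *At $\lambda=1/2$ the upper bound is $n^{o(1)}\psi(1)$, which is polynomially smaller than $1/m$. The threshold is therefore exact. For non-integer $\tau$, the two values of $b$ in (ii) differ by one. As the gap $\gamma=1-\lambda$ decreases, both are $\pi/\sqrt{2\gamma}+O(1)$. The third term of $\psi(b)$ dominates when $2b/d<\min\{a,1-a\}$.*

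**Remark 3** *Apart from the term $1/n$, the lower bounds hold with high probability for all chains at once, including chains designed with knowledge of $\boldsymbol\beta^*$. The accepted moves of GMS form a reversible chain, since the stationary flow between two rows is inversely proportional to the larger of their pilot gradient norms. Thus no choice of pilot or of reversible acceptance rule can give a polynomial gain within $\mathcal C(\lambda,K)$.*

The constants in Lemma 6 do not depend on $d$. This shows that the gain disappears in high dimension.

**Theorem 2** *Let $\mathbf x_i\sim\mathbf N(0,I_d)$ and $\varepsilon_i\sim\mathbf N(0,1)$ be independent. Fix $\lambda\in[0,1)$ and $K\ge1$, and suppose that $d\ge\log n$ and $d^2\log^6n\le m\le n$. With probability tending to one, every chain in $\mathcal C(\lambda,K)$ satisfies*
$$\mathcal L(P;\boldsymbol\beta^*)\ge c\,\frac dm,$$
*where $c>0$ depends only on $\lambda$ and $K$.*

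PROOF. We may assume $\lambda>0$. Choose $k$ with $\lambda<\cos\frac\pi{k+2}$, and apply Lemma 6 with $M=\delta=1$. Since $n^{-1/d}\ge1/e$, every chain has $\Delta\ge cd$.

With probability tending to one, all coordinates of the $\mathbf z_i$ are at most $\log n$ in absolute value, and
$$\Big\|\frac1n\sum_i\mathbf z_i\mathbf z_i^\top\Big\|\le2,\qquad\frac1n\sum_i\|\mathbf g_i\|^2\le2d .$$
Then $\|\mathbf g\|_\mu^2\le2Kd$, so Lemma 2 gives $\mathbb E_P\|S_m\|^2\ge cmd$ for large $n$. Also $\|\mathbb E_P\hat\Gamma\|\le2K$. Applying Lemma 1(a) to each entry with $s=1/(d+1)$ gives
$$\mathbb P_P\big(\|\hat\Gamma\|>2K+1\big)\le2(d+1)^2e^{-c\log^2n}\le n^{-3}.$$
We always have $\|S_m\|^2/m^2\le d\log^4n$. Hence (2) yields
$$\mathcal L(P;\boldsymbol\beta^*)\ge(2K+1)^{-2}\big(cd/m-dn^{-3}\log^4n\big),$$
which proves the claim. ■

Uniform sampling attains the order $d/m$ in this regime, so Theorem 2 is sharp up to the constant.

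## Conclusion

We have bounded how far Markov subsampling with a spread-out stationary law can improve on independent sampling. In fixed dimension, a polynomial improvement is possible exactly when the required right spectral gap is at most one half, and it needs a non-reversible chain without a fixed absolute gap. Its exponent is governed by $\pi/\arccos\lambda$. In the Gaussian high-dimensional regime of Theorem 2, only a constant factor can be gained.

Two questions remain open. For $\lambda\ge1/2$ we have not determined the exponent exactly, and the range $\lceil\tau\rceil-2\le b\le\lfloor\tau\rfloor$ remains. Also, our improved chains are chosen from the full data, and we do not know whether the same gain can be obtained more cheaply than by solving the full problem.
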